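\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ia}{{\cal I}_{\rm I}}
\newcommand{\Ib}{{\cal I}_{\rm II}}
\newcommand{\Ic}{{\cal I}_{\rm III}}

\begin{document}
\begin{center}
{\LARGE\bf A Short Proof of the Slow Convergence\\[1mm] in Arimoto Algorithm\\[1mm] for Channel Matrices of Full Row Rank\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a channel matrix with three linearly independent rows, and suppose that one input symbol has optimal probability zero but satisfies the Kuhn-Tucker condition with equality. A theorem of Nakagawa, Takei and Watabe states that the error of the Arimoto algorithm after $N$ steps is then of the $1/N$ order, and gives the limit of $N$ times the error, provided that a certain constant $\rho$ is positive. We give a short proof that needs no Hessian matrix and no eigenvalue calculation. It applies to the exact iteration from any positive initial distribution, and it shows that $\rho>0$ always holds. We then extend the result to any number of input symbols, still assuming that the rows are linearly independent.
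\end{abstract}

Keywords: channel capacity, Arimoto algorithm, convergence speed, Kuhn-Tucker condition, orthogonal projection.

\section{Introduction}
The Arimoto algorithm \cite{ari},\,\cite{bla} produces input distributions $\bm\lambda^N$ that approach a capacity achieving distribution $\bm\lambda^\ast$. Nakagawa, Takei and Watabe \cite{ntw} found that it is slow when some index is of ``type II'', meaning that $\lambda^\ast_i=0$ although the Kuhn-Tucker condition for $i$ holds with equality. Their main result \cite[Theorem 7]{ntw} concerns a channel matrix of rank 3 with $m=3$ input symbols, the third of type II. It states that
\begin{align*}
\lim_{N\to\infty}N(\bm\lambda^N-\bm\lambda^\ast)=\frac1\rho(-b_1,-b_2,1),
\end{align*}
where $b_1,b_2,\rho$ are explicit constants and $\rho$ is assumed to be positive.

In this paper, we prove this theorem from two observations. First, the algorithm multiplies each probability by a factor, and it is enough to expand that factor to the first order. Second, in a suitable inner product, $(b_1,b_2)$ locates the foot of the perpendicular from the third row to the line through the other two, and $\rho$ is the squared length of that perpendicular. In particular, $\rho>0$ need not be assumed. Splitting the error along the line and the perpendicular gives two scalar recurrences, and the theorem follows by dividing one by the other.

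The whole proof consists of Lemmas \ref{lem:conv}--\ref{lem:foot} and the argument under Theorem \ref{the:main}. It uses only the Kuhn-Tucker condition, the inequalities of Jensen and Pinsker, and elementary calculus. Section \ref{sec:general} is a supplement on which this proof does not depend. There we treat any channel matrix of rank $m$ with $m$ input symbols, and show that the error vector is of the $1/N$ order exactly when a type II index exists, as conjectured in \cite[Section 7.2]{ntw}.

\section{Related works}
Exponential convergence to an interior $\bm\lambda^\ast$ is studied in \cite{ari},\,\cite{yu}. For the slow case, the proof in \cite{ntw} computes the Jacobian and Hessian matrices of the iteration, and then the eigenvalues and an eigenvector of a reduced Jacobian matrix. The relation among the three components of the error is taken from the linearized iteration. As noted in \cite[Remark 5]{ntw}, it holds only approximately for the algorithm itself, and the discrepancy is not estimated there. The later papers \cite{nthw},\,\cite{nth} allow any $m$, but analyze a recurrence truncated at the second order, under additional hypotheses. In \cite{nth} these include sign conditions and diagonal dominance. No result of these three papers is used in our proofs.

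Several of our ingredients are known. The types of indices, the coordinate $s_N$ of Section \ref{sec:three}, and the classical step of averaging the increments of a reciprocal all appear in \cite{ntw}. Lemma \ref{lem:conv} is a version of the telescoping arguments of \cite{ari},\,\cite{dar}. Our inner product is the Fisher metric \cite{ama}. That a contracting coordinate follows a neutral one is the principle of center manifold theory \cite{car}. The elementary form used here, division by the neutral coordinate, is applied to the Tyler and Sinkhorn iterations by Holmes \cite[Lemma 3.1]{hol}. In Section \ref{sec:general}, the bound $\eta<1$ and Theorem \ref{the:exp} are variants of results in \cite{ntw},\,\cite{yu}, and the function $h_N$ is the usual Lyapunov function of replicator dynamics \cite{hof}.

\section{Channel matrix and channel capacity}
Let $\Phi$ be an $m\times n$ channel matrix, $m\geq2$, whose rows are the probability vectors $P^i=(P^i_1,\cdots,P^i_n)$. As in \cite{ntw}, we assume throughout that $\Phi$ has no zero column and that
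\begin{align}
{\rm rank}\,\Phi=m.\label{eqn:rank}
\end{align}
An input distribution is a row vector $\bm\lambda$, and its output distribution is $\bm\lambda\Phi$. With natural logarithms, put $D(Q\|Q')=\sum_jQ_j\log(Q_j/Q'_j)$. The capacity is $C=\max_{\bm\lambda}\sum_i\lambda_iD(P^i\|\bm\lambda\Phi)$.

\medskip

{\it Theorem} (Kuhn-Tucker condition \cite[Theorem 4.5.1]{gal}) A distribution $\bm\lambda^\ast$ attains this maximum if and only if, for some constant $\tilde C$, we have $D(P^i\|\bm\lambda^\ast\Phi)\leq\tilde C$ for all $i$, with equality whenever $\lambda^\ast_i>0$. In that case $\tilde C=C$.

\medskip

Fix such a $\bm\lambda^\ast$, and write $Q^\ast\equiv\bm\lambda^\ast\Phi$ and $D^\ast_i\equiv D(P^i\|Q^\ast)$. Every $D^\ast_i$ is finite and no column of $\Phi$ is zero, so every $Q^\ast_j$ is positive. Hence
\begin{align*}
\ip{A}{B}\equiv\sum_{j=1}^n\frac{A_jB_j}{Q^\ast_j}
\end{align*}
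is an inner product on $\mathbb R^n$, and it satisfies
\begin{align}
\ip{Q^\ast}{A}=\sum_{j=1}^nA_j.\label{eqn:sum}
\end{align}
The constants in \cite{ntw} are expressed by the derivatives
\begin{align}
D^\ast_{i',i}\equiv\left.\frac{\partial D(P^i\|\bm\lambda\Phi)}{\partial\lambda_{i'}}\right|_{\bm\lambda=\bm\lambda^\ast}=-\ip{P^{i'}}{P^i}.\label{eqn:Dii}
\end{align}

\section{Arimoto algorithm}
\subsection{Definition and convergence}
Let $\bm\lambda^0$ be any input distribution whose components are all positive. The Arimoto algorithm is
\begin{align}
\lambda^{N+1}_i=\frac{\lambda^N_iG^N_i}{Z^N},\qquad G^N_i\equiv e^{D(P^i\|Q^N)-C},\qquad Z^N\equiv\sum_{k=1}^m\lambda^N_kG^N_k,\label{eqn:alg}
\end{align}
where $Q^N\equiv\bm\lambda^N\Phi$. The factor $e^{-C}$ cancels and is inserted only for convenience. All $\lambda^N_i$ and $Q^N_j$ are positive. With $\gamma_i\equiv e^{D^\ast_i-C}\leq1$, we have
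\begin{align}
G^N_i=\gamma_i\exp\sum_{j=1}^nP^i_j\log\frac{Q^\ast_j}{Q^N_j}.\label{eqn:G}
\end{align}

\begin{lemma}
\label{lem:conv}
The error $\bm\mu^N\equiv\bm\lambda^N-\bm\lambda^\ast$ tends to $\bm0$.
\end{lemma}
{\bf Proof:} By (\ref{eqn:G}) and Jensen's inequality, $G^N_i\leq\sum_jP^i_jQ^\ast_j/Q^N_j$, so $Z^N\leq\sum_jQ^\ast_j=1$. Since $\gamma_i=1$ whenever $\lambda^\ast_i>0$,
\begin{align*}
\sum_i\lambda^\ast_i\log\frac{\lambda^{N+1}_i}{\lambda^N_i}\geq\sum_i\lambda^\ast_i\log G^N_i=D(Q^\ast\|Q^N).
\end{align*}
The left side telescopes, which gives $\sum_ND(Q^\ast\|Q^N)\leq-\sum_i\lambda^\ast_i\log\lambda^0_i<\infty$. Thus $Q^N\to Q^\ast$ by Pinsker's inequality, and $\bm\lambda^N\to\bm\lambda^\ast$ by (\ref{eqn:rank}).\hfill$\blacksquare$

\subsection{Type of index}
Following \cite{ntw}, we divide the indices into types I, II and III:
\begin{align*}
\Ia\equiv\{i\,|\,\lambda^\ast_i>0\},\quad\Ib\equiv\{i\,|\,\lambda^\ast_i=0,\,D^\ast_i=C\},\quad\Ic\equiv\{i\,|\,D^\ast_i<C\}.
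\end{align*}
Thus $\gamma_i=1$ for types I and II. Put $\tau_N\equiv\sum_{k\in\Ic}\lambda^N_k$, which tends to $0$ by Lemma \ref{lem:conv}. In the main theorem $\Ic$ is empty, so there $\tau_N=0$ and every $\gamma_i$ equals $1$.

\section{First order expansion about $\bm\lambda=\bm\lambda^\ast$}
Below, $\|\cdot\|$ is the Euclidean norm. The symbols $O$ and $o$ refer to $N\to\infty$ with $\Phi$ and $\bm\lambda^0$ fixed.

\begin{lemma}
\label{lem:expand}
For $i=1,\cdots,m$,
\begin{align}
\lambda^{N+1}_i=\gamma_i\lambda^N_i\left(1-\ip{P^i}{\bm\mu^N\Phi}+O(\|\bm\mu^N\|^2+\tau_N)\right).\label{eqn:expand}
\end{align}
\end{lemma}
{\bf Proof:} Inserting $Q^N_j/Q^\ast_j=1+(\bm\mu^N\Phi)_j/Q^\ast_j$ into (\ref{eqn:G}) gives
\begin{align*}
G^N_i=\gamma_i\left(1-\ip{P^i}{\bm\mu^N\Phi}+O(\|\bm\mu^N\|^2)\right).
\end{align*}
Average this with the weights $\lambda^N_i$. Replacing every $\gamma_i$ by $1$ changes the average by $O(\tau_N)$, so
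\begin{align*}
Z^N=1-\ip{Q^\ast+\bm\mu^N\Phi}{\bm\mu^N\Phi}+O(\|\bm\mu^N\|^2+\tau_N).
\end{align*}
By (\ref{eqn:sum}), $\ip{Q^\ast}{\bm\mu^N\Phi}=0$. Hence $Z^N=1+O(\|\bm\mu^N\|^2+\tau_N)$, and (\ref{eqn:expand}) follows from (\ref{eqn:alg}).\hfill$\blacksquare$

\section{Convergence speed in case of $m=3$}
\label{sec:three}
In this section, $m=3$, $n$ is arbitrary, $\Ia=\{1,2\}$ and $\Ib=\{3\}$.

\subsection{Meaning of the constants}
The constants of \cite[Theorem 7]{ntw} are
\begin{align}
b_i\equiv\frac{\lambda^\ast_i(D^\ast_{1,2}-D^\ast_{i,3})}{1+D^\ast_{1,2}},\ i=1,2,\qquad\rho\equiv b_1D^\ast_{1,3}+b_2D^\ast_{2,3}-D^\ast_{3,3}.\label{eqn:const}
\end{align}
Let $R$ be the foot of the perpendicular, with respect to $\ip{\cdot}{\cdot}$, from $P^3$ to the line $P^1P^2$. Put
\begin{align*}
U\equiv P^1-P^2,\qquad V\equiv P^3-R,\qquad\eta\equiv\ip{P^1}{P^2}=-D^\ast_{1,2}\geq0.
\end{align*}
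Then $\ip UV=0$, and $U,V$ are nonzero by (\ref{eqn:rank}).

\begin{lemma}
\label{lem:foot}
We have
\begin{align}
\ip{P^1}{V}=\ip{P^2}{V}=0,\qquad\lambda^\ast_1\ip{P^1}{U}=1-\eta>0.\label{eqn:foot}
\end{align}
Moreover, $R=b_1P^1+b_2P^2$, $b_1+b_2=1$, and $\rho=\ip{P^3}{V}=\ip VV>0$.
\end{lemma}
{\bf Proof:} By (\ref{eqn:sum}), $Q^\ast$ is a unit vector orthogonal to $U$ and $V$. Since $P^1=Q^\ast+\lambda^\ast_2U$ and $P^2=Q^\ast-\lambda^\ast_1U$, both rows are orthogonal to $V$, and both $\lambda^\ast_1\ip{P^1}{U}$ and $1-\eta$ equal $\lambda^\ast_1\lambda^\ast_2\ip UU>0$. This is (\ref{eqn:foot}).

Write $R=P^2+cU$. Then $0=\ip{P^1}{V}=\ip{P^1}{P^3}-\eta-c(1-\eta)/\lambda^\ast_1$, which says $c=b_1$. Exchanging the indices 1 and 2 gives $1-c=b_2$. Now (\ref{eqn:Dii}) and (\ref{eqn:const}) give $\rho=\ip{P^3}{V}$, and this equals $\ip VV$ because $\ip RV=0$.\hfill$\blacksquare$

\subsection{Convergence of $1/N$ order}
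\begin{theorem}
\label{the:main}
Let $m={\rm rank}\,\Phi=3$, and suppose that $\lambda^\ast_1>0$, $\lambda^\ast_2>0$, $\lambda^\ast_3=0$ and $D^\ast_3=C$. Then $\rho>0$, and for every initial distribution with positive components,
\begin{align*}
\lim_{N\to\infty}N\bm\mu^N=\frac1\rho(-b_1,-b_2,1),
\end{align*}
where $b_1,b_2,\rho$ are given by $(\ref{eqn:const})$.
\end{theorem}
{\bf Proof:} Put $t_N\equiv\lambda^N_3=\mu^N_3>0$ and $s_N\equiv\mu^N_1+b_1t_N$. The components of $\bm\mu^N$ sum to zero, so
\begin{align}
\bm\mu^N=s_N(1,-1,0)+t_N(-b_1,-b_2,1),\qquad\bm\mu^N\Phi=s_NU+t_NV.\label{eqn:split}
\end{align}
By Lemma \ref{lem:foot}, the case $i=3$ of (\ref{eqn:expand}) reads
\begin{align}
t_{N+1}=t_N\left(1-\rho t_N+O(|s_N|+\|\bm\mu^N\|^2)\right),\label{eqn:t}
\end{align}
and the case $i=1$ reads $\mu^{N+1}_1=\mu^N_1-(1-\eta)s_N+O(\|\bm\mu^N\|^2)$. Since $t_{N+1}-t_N=O(\|\bm\mu^N\|^2)$ by (\ref{eqn:t}), we obtain
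\begin{align}
s_{N+1}=\eta s_N+O(\|\bm\mu^N\|^2).\label{eqn:s}
\end{align}

Now divide (\ref{eqn:s}) by (\ref{eqn:t}). By Lemma \ref{lem:conv}, $t_{N+1}/t_N\to1$ and $\|\bm\mu^N\|^2=o(|s_N|+t_N)$. Hence $r_N\equiv|s_N|/t_N$ satisfies
\begin{align}
r_{N+1}\leq(\eta+o(1))\,r_N+o(1).\label{eqn:r}
\end{align}
Fix $\theta\in(\eta,1)$. For any $\epsilon>0$, (\ref{eqn:r}) gives $r_{N+1}-\epsilon\leq\theta(r_N-\epsilon)$ for all large $N$, so $\limsup r_N\leq\epsilon$. Thus $s_N=o(t_N)$.

Therefore (\ref{eqn:t}) becomes $t_{N+1}=t_N(1-\rho t_N+o(t_N))$, that is, $1/t_{N+1}-1/t_N\to\rho$. Averaging these increments gives $1/(Nt_N)\to\rho>0$. Hence $Nt_N\to1/\rho$ and $Ns_N\to0$, and (\ref{eqn:split}) completes the proof.\hfill$\blacksquare$

\section{Convergence speed in case of arbitrary $m$}
\label{sec:general}
The proof of the main theorem is now complete. In this section we apply the same method to any $\Phi$ satisfying (\ref{eqn:rank}). The main new task is to determine how the probability is shared among several type II indices.

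\subsection{Decomposition of the error}
Let $E$ be the space of vectors in $\mathbb R^m$ that are supported on $\Ia$ and have sum zero. We use the norms
\begin{align*}
\|A\|_Q^2\equiv\ip AA,\ A\in\mathbb R^n,\qquad\|\bm s\|_\lambda^2\equiv\sum_{i\in\Ia}\frac{s_i^2}{\lambda^\ast_i},\ \bm s\in E.
\end{align*}
For $k\notin\Ia$, let $R^k$ be the foot of the perpendicular from $P^k$ to the affine hull of the type I rows, and write $V^k\equiv P^k-R^k=\bm v^k\Phi$. The vector $\bm v^k$ has sum zero, and its only nonzero component outside $\Ia$ is $v^k_k=1$. By (\ref{eqn:rank}), the $V^k$ are linearly independent. The affine hull contains $Q^\ast$, and $\ip{Q^\ast}{V^k}=0$ by (\ref{eqn:sum}), so $V^k$ is orthogonal to every point of the hull. Thus
\begin{align}
\ip{P^i}{V^k}=0,\ i\in\Ia,\qquad\ip{P^i}{V^k}=\ip{V^i}{V^k},\ i\notin\Ia.\label{eqn:orth}
\end{align}
Define $\bm s^N\in E$ and $t_N$ by
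\begin{align}
\bm\mu^N=\bm s^N+\sum_{k\notin\Ia}\lambda^N_k\bm v^k,\qquad t_N\equiv\sum_{k\in\Ib}\lambda^N_k.\label{eqn:split2}
\end{align}
Define a linear map $L$ by $(L\bm s)_i\equiv s_i-\lambda^\ast_i\ip{P^i}{\bm s\Phi}$. By (\ref{eqn:sum}), it maps $E$ into $E$. From now on, $\eta$ denotes its operator norm on $(E,\|\cdot\|_\lambda)$.

\begin{lemma}
\label{lem:contract}
We have $\eta<1$ and
\begin{align}
\|\bm s^{N+1}\|_\lambda\leq(\eta+o(1))\|\bm s^N\|_\lambda+o(1)\,t_N+O(\tau_N).\label{eqn:contract}
\end{align}
\end{lemma}
{\bf Proof:} Let $\bm s\in E$ be nonzero. Then $A\equiv\bm s\Phi$ is nonzero by (\ref{eqn:rank}). Jensen's inequality gives $\ip{P^i}{A}^2\leq\sum_jP^i_j(A_j/Q^\ast_j)^2$, so
\begin{align*}
\|L\bm s\|_\lambda^2=\|\bm s\|_\lambda^2-2\|A\|_Q^2+\sum_i\lambda^\ast_i\ip{P^i}{A}^2\leq\|\bm s\|_\lambda^2-\|A\|_Q^2<\|\bm s\|_\lambda^2.
\end{align*}
The unit sphere of $E$ is compact, hence $\eta<1$.

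Put $\delta_N\equiv\|\bm\mu^N\|^2+\tau_N$. By (\ref{eqn:expand}) and (\ref{eqn:orth}), the increment $\lambda^{N+1}_i-\lambda^N_i$ is $O(\delta_N)$ for $i\notin\Ia$, and is $-\lambda^\ast_i\ip{P^i}{\bm s^N\Phi}+O(\delta_N)$ for $i\in\Ia$. Thus $\bm s^{N+1}=L\bm s^N+O(\delta_N)$. By Lemma \ref{lem:conv} and (\ref{eqn:split2}), $\|\bm\mu^N\|^2=o(1)(\|\bm s^N\|_\lambda+t_N+\tau_N)$, which gives (\ref{eqn:contract}).\hfill$\blacksquare$

\subsection{Exponential convergence}
\begin{theorem}
\label{the:exp}
Suppose that ${\rm rank}\,\Phi=m$ and $\Ib$ is empty. Let $\theta<1$ be larger than $\eta$ and than every $\gamma_k$, $k\in\Ic$. Then $\|\bm\mu^N\|=O(\theta^N)$ for every initial distribution with positive components.
\end{theorem}
{\bf Proof:} Choose $\theta_0<\theta$ that is still larger than these numbers. By (\ref{eqn:expand}), $\lambda^{N+1}_k/\lambda^N_k\to\gamma_k$, so $\tau_N=O(\theta_0^N)$. Since $t_N=0$, (\ref{eqn:contract}) gives $\|\bm s^{N+1}\|_\lambda\leq\theta_0\|\bm s^N\|_\lambda+O(\theta_0^N)$ for large $N$. Hence $\|\bm s^N\|_\lambda=O(N\theta_0^N)$, and the claim follows from (\ref{eqn:split2}).\hfill$\blacksquare$

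\subsection{Convergence of $1/N$ order}
Suppose that $\Ib$ is not empty. Let $W^\ast=\sum_{k\in\Ib}w^\ast_kV^k$ be the point of smallest norm $\|\cdot\|_Q$ in the convex hull of $\{V^k\,|\,k\in\Ib\}$, and put $\rho\equiv\|W^\ast\|_Q^2$. By linear independence, the probability vector $\bm w^\ast$ is unique and $\rho>0$. By minimality, every $W$ in this convex hull satisfies
\begin{align}
\ip{W-W^\ast}{W^\ast}\geq0.\label{eqn:min}
\end{align}

\begin{theorem}
\label{the:general}
Suppose that ${\rm rank}\,\Phi=m$ and $\Ib$ is not empty. Then, for every initial distribution with positive components,
\begin{align*}
\lim_{N\to\infty}N\bm\mu^N=\frac1\rho\sum_{k\in\Ib}w^\ast_k\bm v^k\neq\bm0.
\end{align*}
\end{theorem}
{\bf Proof:} By (\ref{eqn:expand}), $t_{N+1}/t_N\to1$, while $\lambda^{N+1}_k/\lambda^N_k\to\gamma_k<1$ for $k\in\Ic$. Hence $\tau_N=o(t_N)$. By (\ref{eqn:contract}), $r_N\equiv\|\bm s^N\|_\lambda/t_N$ satisfies (\ref{eqn:r}), so $\|\bm s^N\|_\lambda=o(t_N)$ as before.

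Put $w^N_k\equiv\lambda^N_k/t_N$ for $k\in\Ib$, and $W^N\equiv\sum_{k\in\Ib}w^N_kV^k$. Then $\|\bm\mu^N\|=O(t_N)$ and $\bm\mu^N\Phi=t_NW^N+o(t_N)$. By (\ref{eqn:expand}) and (\ref{eqn:orth}), and then by summing over $k$,
\begin{align}
\lambda^{N+1}_k&=\lambda^N_k\left(1-t_N\ip{V^k}{W^N}+o(t_N)\right),\ k\in\Ib,\label{eqn:lk}\\
t_{N+1}&=t_N\left(1-t_N\|W^N\|_Q^2+o(t_N)\right).\label{eqn:t2}
\end{align}
It follows that
\begin{align}
\frac1{t_{N+1}}-\frac1{t_N}=\|W^N\|_Q^2+o(1).\label{eqn:recip}
\end{align}
The right side is bounded, so $1/t_N=O(N)$ and $\sum_Nt_N=\infty$.

Next we show $\bm w^N\to\bm w^\ast$. Let $h_N\equiv D(\bm w^\ast\|\bm w^N)\geq0$. Taking logarithms in (\ref{eqn:lk}),\,(\ref{eqn:t2}) and using (\ref{eqn:min}), we get
\begin{align*}
h_{N+1}-h_N&=-t_N\ip{W^N-W^\ast}{W^N}+o(t_N)\\
&\leq-t_N\|W^N-W^\ast\|_Q^2+o(t_N).
\end{align*}
Fix $\epsilon>0$. The function $D(\bm w^\ast\|\cdot)$ is continuous at $\bm w^\ast$ and the $V^k$ are linearly independent, so there is $c>0$ such that $h_N\geq\epsilon$ implies $\|W^N-W^\ast\|_Q^2\geq2c$. Thus, for all large $N$,
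\begin{align*}
h_N\geq\epsilon\ \Longrightarrow\ h_{N+1}\leq h_N-ct_N,\qquad h_N<\epsilon\ \Longrightarrow\ h_{N+1}<2\epsilon.
\end{align*}
Because $\sum_Nt_N=\infty$, the sequence $h_N$ is below $\epsilon$ at some such $N$, and from then on it stays below $2\epsilon$. Hence $h_N\to0$, and $\bm w^N\to\bm w^\ast$ by Pinsker's inequality.

The right side of (\ref{eqn:recip}) therefore tends to $\rho$, so $Nt_N\to1/\rho$, and (\ref{eqn:split2}) gives the stated limit. It is nonzero because its type II components sum to $1/\rho$.\hfill$\blacksquare$

\subsection{Summary of Section \ref{sec:general}}
For ${\rm rank}\,\Phi=m$ and a positive initial distribution, Theorems \ref{the:exp} and \ref{the:general} give
\begin{center}
a type II index exists $\Longleftrightarrow$ $N\bm\mu^N$ tends to a nonzero vector,
\end{center}
and otherwise the convergence is exponential. The conjecture in \cite{ntw} also lists a third condition, that the largest eigenvalue of the Jacobian matrix is $1$. Its equivalence with the existence of a type II index is already shown there for every $m$. The conjecture therefore holds, with ``the $1/N$ order'' understood for the vector $\bm\mu^N$. Individual components can decay faster, as those of type III always do.

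\section{Numerical evaluation}
\begin{example}
\rm Consider
\begin{align*}
\Phi=\begin{pmatrix}0.8&0.1&0.1\\0.1&0.8&0.1\\(1-p)/2&(1-p)/2&p\end{pmatrix},\qquad Q^\ast=(0.45,0.45,0.1),
\end{align*}
where $p\approx0.39924$ is the root in $(0.1,1)$ of $D(P^3\|Q^\ast)=D(P^1\|Q^\ast)$. To two decimal places, this is the matrix $\Phi^{(2)}$ of \cite{ntw}. By the Kuhn-Tucker condition, $\bm\lambda^\ast=(1/2,1/2,0)$ and the index 3 is of type II. By symmetry $R=Q^\ast$, so Lemma \ref{lem:foot} gives $b_1=b_2=1/2$ and $\rho=(p-0.1)^2/0.09\approx0.995$. Theorem \ref{the:main} yields
\begin{align*}
\lim_{N\to\infty}N\bm\mu^N\approx(-0.503,-0.503,1.005).
\end{align*}
This agrees with \cite[Example 6]{ntw}, which reports the same limit and the value $(-0.510,-0.510,1.019)$ at $N=500$.
\end{example}

\section{Conclusion}
For three linearly independent rows and a type II index, the limit of $N(\bm\lambda^N-\bm\lambda^\ast)$ follows from a first order expansion of the multiplicative factor, one perpendicular, and the quotient of two scalar recurrences. All remainder terms are controlled, and the hypothesis $\rho>0$ is unnecessary because $\rho$ is a squared distance. Together with a Lyapunov argument, the same method determines the limit for every channel matrix of full row rank. Channel matrices with linearly dependent rows are not treated here.

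\end{document}
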